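# The Price of Positivity for Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random weight particle filters and pseudo-marginal algorithms need unbiased estimators that are never negative. The known general constructions rest on almost sure bounds, and no construction exists when the noise is unrestricted. We determine what lies between these extremes. Suppose that we can simulate a real variable $R$, of unknown law and unknown mean $\mu>0$, and know only that $\mathrm P(|R|>t\mu)\le G(t)$. A non-negative unbiased estimator of $\mu$ exists if and only if $\int G<\infty$. It can have finite variance and finite expected cost if and only if $\int\sqrt G<\infty$. Thus a bound on a moment of order $p>2$ is enough, while a bound on the variance is not. We find the minimax product of cost and second moment up to universal constants, and show that positivity is asymptotically free whenever its price is finite. We also characterise the functions of a mean that have non-negative unbiased estimators. As a consequence, signed weights with a known relative moment of order $p>2$ support a linear-cost particle filter with a non-negative unbiased likelihood estimate. Under the usual mixing conditions its error is of order $N^{-1/2}$, uniformly in time.

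## 1 Introduction

The weights of a particle filter for a diffusion are rarely available in closed form. Fearnhead, Papaspiliopoulos and Roberts (2008), henceforth FPR, showed that positive unbiased estimators can take their place. Throughout, "positive" means almost surely non-negative. Since the Poisson Estimator of Beskos et al. (2006) can have either sign, FPR developed a Generalised Poisson Estimator, which secures positivity by simulating bounds on a Brownian path. They also suggested that random weights would be useful well beyond their class of models. Pseudo-marginal methods have borne this out (Andrieu and Roberts, 2009; Andrieu et al., 2010).

Positivity remains the obstacle. Signed unbiased estimators are available in great generality (McLeish, 2011; Rhee and Glynn, 2015; Fearnhead et al., 2017). In a filter, however, the signs accumulate, and resampling does not stop this (Fearnhead et al., 2018). One can truncate the weights and accept a bias (Jin et al., 2022), or carry the signs into the final estimate (Lyne et al., 2015; Quiroz et al., 2021). Fearnhead et al. (2010) add draws until every weight is positive. This makes the work per particle grow with the number of particles, and it introduces an unknown common factor.

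Exact conversion is known when the signed estimator is bounded and its mean has a known positive lower bound (Lee et al., 2014, Appendix C; Blanchet and Zhang, 2020). The exact samplers of Blanchet et al. (2026) for uniformly elliptic diffusions also proceed through pathwise bounds. In the other direction, Jacob and Thiery (2015) proved that no algorithm converts arbitrary real-valued unbiased estimators into positive ones.

We show that almost sure bounds are unnecessary, and we identify what replaces them. Suppose that only a tail bound $\mathrm P(|R|>t\mu)\le G(t)$ is known.

* Conversion is possible exactly when $\int G<\infty$. Finite variance together with finite expected cost is possible exactly when $\int\sqrt G<\infty$. Theorem 1 gives the criterion for general moments of the output and the cost.
* With $\sigma^2=\int 2tG(t)\,dt$, the minimax product of expected cost and relative second moment is of order
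$$\sigma^2+\Big(\int_{\sigma^2}^\infty\sqrt{G(t)}\,dt\Big)^2 .$$
When this is finite, positive estimators approach the efficiency of the signed sample mean (Theorem 2).
* Theorem 3 characterises the functions of an unknown mean that have positive unbiased estimators. It is a counterpart, for unbounded noise, of the theorem of Keane and O'Brien (1994). The exponential, which is the function behind the Poisson Estimator, qualifies exactly when the tail bound decays exponentially.

The estimator behind the first two results withholds a small fraction of a positive preliminary estimate and spreads it over a range of levels. At every level, the expected amount withheld exceeds the expected negative mass, whatever the value of $\mu$. A coin with probability equal to their ratio then performs the subtraction exactly.

The main limitation is that the tail bound must be known, and known relative to the mean. Some information of this kind is unavoidable, as Section 6 explains.

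Section 2 gives the assumptions and two examples, and Section 3 describes the filter. Section 4 contains the estimator and the main theorems. Section 5 treats the examples and Section 6 is a discussion. The longer proofs are in the appendices.

## 2 Weights, noise and assumptions

We observe independent copies $R_1,R_2,\dots$ of a variable $R$ with finite mean $\mu$. The law of $R$ is known only to belong to a given class. Auxiliary randomisation is allowed.

A *positive factory* for $f(\mu)$ consists of a stopping time $L$ and a variable $T\ge0$ determined by $R_1,\dots,R_L$ and the auxiliary variables. We require $L<\infty$ almost surely and $\mathbb E T=f(\mu)$ for every law in the class. The cost is $L$. Unless stated otherwise, $f(\mu)=\mu$.

An *envelope* is a right-continuous non-increasing function $G:[0,\infty)\to[0,1]$ which tends to zero and equals one on $[0,4)$. The last condition is a normalisation and does not affect the convergence of any integral below. Integrals without limits are over $(0,\infty)$. We consider three regimes.

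**(A) Relative tail bound.** The class consists of all laws on $\mathbf R$ with $\mu>0$ and $\mathrm P(|R|>t\mu)\le G(t)$ for all $t$. We call a law *interior* if $\mathrm P(2|R|>t\mu)\le G(t)/2$ whenever $G(t)<1$. Every law supported on $[-2\mu,2\mu]$ is interior, including a point mass.

**(B) Relative moment bound.** The class consists of all laws with $\mu>0$ and $\|R\|_p\le K\mu$, for given $p>1$ and $K>1$.

**(C) Function of a mean.** The class consists of all laws on $\mathbf R^d$ with $\mu\in\Theta$ and $\mathrm P(|R-\mu|>t)\le G(t)$ for all $t$, where $\Theta$ is a given closed set. The target is $f(\mu)$. An unbiased estimator of a log-weight corresponds to $f=\exp$.

**Example 1: Exponential functionals.** The weights of FPR involve
$$\mathbb E\exp\Big\{-\int_0^t g(W_v)\,dv\Big\},\tag{1}$$
where $W$ is a Brownian bridge and $g$ is continuous. We allow any measurable $g\ge0$, and any jointly measurable process $W$ that can be simulated at finitely many times. There may then be no way to simulate a bound on $g(W_v)$.

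**Example 2: A general diffusion observed with error.** Let $X$ start at a given point and solve a stochastic differential equation with Lipschitz coefficients. The diffusion matrix may be degenerate and the drift need not be a gradient. The target is the likelihood $\mathbb E\prod_{i\le n}f_i(X_{t_i})$, where the observation densities $f_i$ are bounded, Lipschitz and strictly positive.

## 3 A particle filter for signed weights

Write the filtering recursion as $\pi_i\propto\pi_{i-1}Q_i$, where
$$Q_i(x,dx')=\omega_i(x,x')\,q_i(x,dx').$$
Here $q_i$ is a proposal kernel and $\omega_i\ge0$ is the intractable weight. The likelihood is $Z_n=\pi_0Q_1\cdots Q_n1$.

### 3.1 Simulation of positive weights

Suppose that, for a given pair $(x,x')$, we can simulate copies of a signed variable $R$ such that
$$\mathbb ER=\omega_i(x,x'),\qquad \|R\|_p\le K\omega_i(x,x'),\qquad p>2.\tag{2}$$
The known constant $K>1$ may depend on $(i,x,x')$. Section 4.1 constructs from these copies a variable $T\ge0$ with
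$$\mathbb ET=\omega_i(x,x'),\qquad \mathbb ET^2\le2\omega_i(x,x')^2,\qquad \mathbb EL\le C_pK^2.\tag{3}$$
We use it in the filter of FPR, taking multinomial resampling for simplicity.

> **PF0** Let $\hat\pi_0$ be the empirical measure of $N$ draws from $\pi_0$, and set $\hat Z_0=1$.
>
> For $i=1,\dots,n$:
>
> **PF1** Independently for $j=1,\dots,N$, draw $x^{(j)}\sim\hat\pi_{i-1}$ and $x_i^{(j)}\sim q_i(x^{(j)},\cdot)$.
>
> **PF2** Using fresh signed draws at $(x^{(j)},x_i^{(j)})$, simulate $T_i^{(j)}$ satisfying (3).
>
> **PF3** Set $\hat\pi_i\propto\sum_jT_i^{(j)}\delta_{x_i^{(j)}}$ and $\hat Z_i=\hat Z_{i-1}N^{-1}\sum_jT_i^{(j)}$. If all weights vanish, use equal weights in $\hat\pi_i$.

### 3.2 Theoretical properties

The estimate $\hat Z_n$ is positive and unbiased. It can therefore be used in a pseudo-marginal algorithm with no sign correction. For bounded $K$, each iteration has expected cost $O(N)$.

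Under standard stability conditions on the filter with exact weights, Theorem 4 in Appendix F gives
$$\sup_n\|\hat\pi_n\varphi-\pi_n\varphi\|_2\le CN^{-1/2}\quad(|\varphi|\le1),\qquad \mathbb E(\hat Z_n/Z_n)^2\le(1+C/N)^{n+1}.$$
The constant $C$ does not depend on the noise. In particular, the signed draws may be unbounded below and negative almost half of the time.

## 4 Positive factories

Fix a moment $1\le s<\infty$ for the output and a moment $0<r<\infty$ for the cost. They enter the results through
$$\theta=r(1-1/s).$$

### 4.1 The cancellation estimator

A *batch* is a fixed number of draws, from which we compute a pair $(V,D)$ with $V\ge0$. We regard $V$ as a preliminary estimate and $D$ as its correction. Assume that
$$\mathbb EV+\mathbb ED=\mu,\qquad \mathrm P(V\ge\mu/2)\ge\tfrac12,\qquad \mathrm P(|D|>t\mu)\le H(t)\quad(t>0).\tag{4}$$
Here $H$ is a known non-increasing function such that, for some $a>0$,
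$$0<H\le\tfrac18,\qquad \eta:=16\int H\le1,\qquad t^aH(t)\text{ is non-decreasing}.\tag{5}$$
With the convention $H(\infty)=0$, define
$$A_t=\mathbb E\Big[8H\Big(\frac t{2V}\Big)\Big],\qquad B_t^\pm=\mathrm P(\pm D>t).$$
These numbers are unknown, but one batch suffices to flip a coin with any one of them as its probability. By (4),
$$A_t\ge4H(t/\mu)\ge4B_t^\pm\qquad\text{for all }t>0.\tag{6}$$
This inequality lets us flip coins with probabilities $B_t^\pm/A_t$, as shown in Appendix A.

Put $w=\lambda H^{1+r/s}$, where $\lambda>0$ is such that $\int w\le1$.

> **Cancellation estimator**
>
> **CE1** Simulate a batch and keep $V$. If $V=0$, return $T=0$.
>
> **CE2** With probability $1-\int w$, return $T=(1-\eta)V$. Otherwise draw $U$ with density proportional to $w$, and set $t=2VU$.
>
> **CE3** Using fresh batches, simulate Bernoulli variables $C^\pm$ with means $B_t^\pm/A_t$.
>
> **CE4** Return
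> $$T=V\Big\{1-\eta+\frac{16H(U)}{w(U)}\,(1+C^+-C^-)\Big\}.$$

**Proposition 1.** *Under (4) and (5), $T\ge0$ and $\mathbb ET=\mu$. Let $J=\int H^{1-\theta}$, and let $L'$ be the number of batches used in CE3. Then*
$$\mathbb ET^s\le2^{s-1}(1+32^s\lambda^{1-s}J)\,\mathbb EV^s,\qquad \mathbb E(L')^r\le C_r\lambda J\,\mathbb E(1+2V/\mu)^{ar}.$$
*If $s=2$, then also $\mathbb ET^2\le(1+2\eta+1024J/\lambda)\,\mathbb EV^2$.*

The proof is in Appendix B.

In regime (B) with $p>2$, everything is explicit. Let $\bar R$ be the mean of $M$ draws. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E|\bar R/\mu-1|^p\le\varepsilon:=(c_pK/\sqrt M)^p.$$
Take
$$V=\max(\bar R,0),\qquad D=\min(\bar R,0),\qquad H(t)=\varepsilon(1+t)^{-p},$$
with $a=p$, $s=2$ and $r=\lambda=1$. By Markov's inequality, (4) and (5) hold once $\varepsilon\le2^{-p-2}$. The variable $1+U$ is Pareto, the coin $C^+$ is not needed, and $J=2\sqrt\varepsilon/(p-2)$. Since $\mathbb EV^2\le(1+\varepsilon^{2/p})\mu^2$, taking $M$ to be a sufficiently large multiple of $K^2$ gives (3). If the weight in (2) is zero, then $R=0$ and $T=0$.

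### 4.2 Existence and optimal cost

The following results are proved in Appendices C and D.

**Theorem 1.** *In regime (A), a positive factory exists if and only if $\int G<\infty$. Moreover:*

*(a) If $\theta<1$ and $\int G^{1-\theta}<\infty$, there is a positive factory for which $\mathbb E(T/\mu)^s$ and $\mathbb EL^r$ are bounded over the class.*

*(b) Suppose that $\theta<1$ and $\int G^{1-\theta}=\infty$, or that $\theta\ge1$ and $G$ never vanishes. Then every positive factory has $\mathbb ET^s=\infty$ or $\mathbb EL^r=\infty$ at every interior law.*

Finite variance and finite expected cost correspond to $\theta=1/2$. The failure in (b) occurs even when the draws happen to be constant, because the factory must insure against negative values that it has not seen.

**Corollary 1.** *In regime (B), there is a positive factory with $\mathbb E(T/\mu)^s$ and $\mathbb EL^r$ bounded over the class if and only if*
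$$r(1-1/s)<1-1/p.$$
*Otherwise, every positive factory has one of these moments infinite at every law with $\|R\|_p<K\mu$.*

So at finite expected cost we can retain any moment of order $s<p$, but not the moment of order $p$.

We now quantify the case $s=2$, $r=1$. Define
$$\sigma^2=\int2tG(t)\,dt,\qquad \tau(y)=\int_y^\infty\sqrt{G(t)}\,dt,\qquad \mathcal W(G)=\inf\,\sup\,\frac{\mathbb EL\;\mathbb ET^2}{\mu^2}.$$
The infimum is over positive factories and the supremum is over the laws in regime (A). Since $t\sqrt{G(t)}\le\int_0^t\sqrt G$, we have $\sigma\le\tau(0)$.

**Theorem 2.** *Suppose that $\int\sqrt G<\infty$. There are universal constants $c,C,C_0>0$ for which the following hold.*

*(a) For every multiple $M$ of five with $M\ge C_0\sigma^2$, there is a positive factory satisfying, throughout regime (A),*
$$\mathbb EL\le M(1+Ce_M),\qquad \operatorname{Var}T\le\frac{\operatorname{Var}R+Ce_M\sigma^2\mu^2}{M},$$
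*where $e_M=\tau(M/140)/\sigma+\sigma/\sqrt M$.*

*(b)* $\;c\{\sigma^2+\tau(\sigma^2)^2\}\le\mathcal W(G)\le C\{\sigma^2+\tau(\sigma^2)^2\}.$

A single signed draw has cost one and relative second moment at most $\sigma^2$. The term $\tau(\sigma^2)^2$ is therefore the price of positivity. Since $e_M\to0$, part (a) also gives
$$\limsup_{M\to\infty}\ \mathbb EL\cdot\operatorname{Var}T\le\operatorname{Var}R,$$
and the right side is the value attained by the signed sample mean.

### 4.3 Functions of a mean

The next two results are proved in Appendix E. The regularity condition on $G$ in Theorem 3 holds for polynomial, exponential and Gaussian tails.

**Theorem 3.** *In regime (C), suppose that $\int G<\infty$ and that, for some $c_0,k_0>0$, we have $G(t+1)\ge c_0G(t)^{k_0}$ for all $t$. Let $f:\Theta\to[0,\infty)$ be not identically zero. Then $f$ has a positive factory if and only if it is lower semicontinuous and, for some $c,k>0$,*
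$$f(\mu)\ge c\,G(|\mu|)^k\qquad(\mu\in\Theta).\tag{7}$$
*The factory can then be chosen with bounded expected cost.*

For example, under a polynomial envelope on $\Theta=\mathbf R$, the function $(1+\mu^2)^{-1}$ has a positive factory and $e^\mu$ does not. If $\mu$ has a known lower bound, $e^\mu$ has one.

**Corollary 2.** *In regime (C), let $\Theta=\mathbf R$ and let $G$ be any envelope. Then $e^\mu$ has a positive factory if and only if $G(t)\le Ce^{-ct}$ for some $c,C>0$. In that case, for every $s<\infty$, there is one for which $\mathbb E(Te^{-\mu})^s$ and $\mathbb EL$ are bounded over the class.*

## 5 Application to the examples

Both examples rest on a positive version of randomised debiasing.

**Corollary 3.** *Let $p>1$ and $\mu=\sum_{l\ge0}\mathbb E\Delta_l$. Suppose that $\Delta_l$ can be simulated at expected cost at most $C2^l$, and that $\|\Delta_l\|_p\le C2^{-\beta l}$ with $\beta>1-1/p$. Suppose that these constants and a strictly positive lower bound for $\mu$ are known. Then, for each $1\le s<p$, there is a positive unbiased estimator of $\mu$ with finite $s$th moment and finite expected cost.*

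*Proof.* Choose $1<\gamma<\beta p/(p-1)$. Following Rhee and Glynn (2015), select level $l$ with probability $p_l\propto2^{-\gamma l}$ and set $R=\Delta_l/p_l$. This variable has mean $\mu$ and finite expected cost. Its $p$th moment is at most $C^p\sum_l2^{-\beta pl}p_l^{1-p}$, which is finite and known. Apply Corollary 1 with $r=1$. The total expected cost is finite by Wald's identity. ∎

### 5.1 Exponential functionals

**Corollary 4.** *In Example 1, let $\psi$ be uniform on $[0,t]$ and independent of $W$. Suppose that $\|tg(W_\psi)\|_b\le K$ for known $K$ and $b>2$. Then (1) has a positive unbiased estimator with finite variance that uses a finite expected number of values of $W$.*

*Proof.* We may assume $b\le4$. Choose $2<p<1+b/2$. We use the antithetic differences of Blanchet and Glynn (2015).

Let $\xi_j=tg(W_{\psi_j})$, with independent uniform times on a common path, and put $\Delta_0=e^{-\xi_1}$. For $l\ge1$, let $x$ and $y$ be the means of two disjoint groups of $2^{l-1}$ of the $\xi_j$, and put
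$$\Delta_l=e^{-(x+y)/2}-\tfrac12(e^{-x}+e^{-y}).$$
The expectations telescope. Their sum is (1), by the conditional law of large numbers and bounded convergence.

Since $x,y\ge0$, we have $|\Delta_l|\le\min\{1,(x-y)^2\}\le|x-y|^{b/p}$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $W$, gives
$$\mathbb E|\Delta_l|^p\le C_bK^b2^{-lb/2}.$$
So we can take $\beta=b/(2p)>1-1/p$. By Jensen's inequality, (1) is at least $e^{-K}$. Corollary 3 applies with $s=2$. ∎

This covers $g(x)=1/|x|$ for a three-dimensional Brownian bridge with non-zero endpoints. It also covers $g(x)=e^x$ for any Gaussian process with bounded mean and variance, as arises in log-Gaussian Cox processes. No layers are needed in either case.

### 5.2 General diffusions

In Example 2, let $\Delta_l$ be the difference between the products $\prod_if_i$ evaluated on coupled Euler schemes at two successive dyadic step sizes. The usual strong error bound gives $\beta=1/2$ in every $L^p$, with constants determined by the Lipschitz and growth bounds. Chebyshev's inequality gives a ball containing all the $X_{t_i}$ with probability at least $1/2$, and hence a lower bound for the likelihood.

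For any $s<2$, Corollary 3 now gives a positive unbiased likelihood estimator with finite expected cost and finite $s$th moment. This suffices for exact pseudo-marginal inference. A scheme of strong order above $1/2$, in $L^p$ for some $p>2$, gives finite variance. This is the same threshold on the order as for the signed estimators of Rhee and Glynn (2015).

## 6 Discussion

The results separate weighting from rejection sampling. The proof of Theorem 1(b) uses only laws whose means lie in $[\mu/2,\mu]$. Even if the mean is known to within a factor of two, it shows that $\mathbb E[TL]=\infty$ when $G$ never vanishes. A bounded output, such as an accept-reject decision, then has infinite expected cost. In this black-box setting, rejection methods need almost sure bounds to have finite expected cost, whereas random weights do not.

A bound on the noise *relative to the mean* cannot simply be dropped. Let $R=\pm1$, with unknown mean $\mu\in(0,1)$. For a positive factory and large $n$, the quantity $\mathbb E[\min(T,1);L\le n]$ would be a non-zero polynomial in $(1+\mu)/2$ and $(1-\mu)/2$ with non-negative coefficients. It would stay away from zero as $\mu\downarrow0$, contradicting unbiasedness. This is the obstruction of Keane and O'Brien (1994).

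Our filter must be able to repeat the signed estimator at a fixed pair of states. It does not cover simulators that only return a new state together with one signed weight. We have not optimised the constants or carried out a numerical study.

## Appendix A: A coin for a ratio

The following construction is a variant of the random walk factories of Huber (2016, 2017). Each move is a two-coin race, as in Gonçalves et al. (2017).

**Lemma 1.** *Suppose that we can flip coins with unknown probabilities $A>0$ and $B$, where $\rho=B/A\le1/4$. Then we can flip a coin with probability $\rho$. For every $r>0$, the number of flips used has $r$th moment at most $C_rA^{-r}$.*

*Proof.* Let $\gamma_j=2^{1-(j+1)^{-1/2}}$, which increases from $\gamma_0=1$ towards $2$. Start at $S_0=1$.

At step $j=0,1,\dots$, repeatedly choose one of the two coins at random and flip it, until a move occurs. A head of the $B$-coin is a move down. A head of the $A$-coin is a move up with probability $1/\gamma_j$. Each flip produces a move with probability at least $A/4$, and the odds of down to up are $x=\gamma_j\rho\le1/2$.

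Let $S_{j+1}$ be the new position. If $S_{j+1}=0$, return $1$. Otherwise continue with probability $(\gamma_j/\gamma_{j+1})^{S_{j+1}}$, and return $0$ with the remaining probability.

Consider the process equal to $(\gamma_j\rho)^{S_j}$ while the algorithm runs, and to the output afterwards. For $S\ge1$,
$$\frac{x}{1+x}\,x^{S-1}+\frac1{1+x}\,x^{S+1}=x^S .$$
The continuation probability compensates exactly for the change from $\gamma_j$ to $\gamma_{j+1}$. The process is thus a martingale in $[0,1]$, started at $\rho$.

If stopping is ignored, the moves are independent and each is up with probability at least $2/3$. By Hoeffding's inequality, $S_{j+1}\ge n/6$ for all $n\le j<2n$, outside an event of probability $Ce^{-cn}$. On such a path, the probability of continuing through these steps is at most $(\gamma_n/\gamma_{2n})^{n/6}\le e^{-c\sqrt n}$.

Step $j$ is therefore reached with probability at most $Ce^{-c\sqrt j}$. The algorithm stops, and its output has mean $\rho$. Given that a step is reached, its number of flips is geometric with parameter at least $A/4$. Minkowski's inequality gives the moment bound for $r\ge1$, and Jensen's inequality gives it for $r<1$. ∎

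## Appendix B: Proof of Proposition 1

Positivity follows from $\eta\le1$ and $C^-\le1$. For $V>0$, the substitution $t=2Vu$ turns $16VH(u)\,du$ into $8H(t/(2V))\,dt$. In particular $\int A_t\,dt=\eta\,\mathbb EV$. The coins use fresh batches, so Tonelli's theorem gives
$$\mathbb ET=(1-\eta)\mathbb EV+\int A_t\Big(1+\frac{B_t^+-B_t^-}{A_t}\Big)dt=\mathbb EV+\mathbb ED=\mu.$$

Write $T=V(1-\eta+Y)$. Then $Y=0$ unless CE3 is reached, in which case $0\le Y\le32H(U)/w(U)$. Hence
$$\mathbb E[Y\mid V]\le2\eta,\qquad \mathbb E[Y^s\mid V]\le32^s\int H^sw^{1-s}=32^s\lambda^{1-s}J.$$
Both bounds on $T$ follow, the second because $(1-\eta)^2+4\eta(1-\eta)\le1+2\eta$.

By (5) and (6),
$$A_{2Vu}\ge4H(2Vu/\mu)\ge4H(u)(1+2V/\mu)^{-a}.$$
Lemma 1 and the identity $\int wH^{-r}=\lambda J$ give the bound on $L'$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Regularising a tail bound.** Let $\theta<1$ and $a=2/(1-\theta)$. Given a bounded non-increasing $H_0\ge0$ that is positive near zero, put
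$$H(t)=\sup_{0<v\le1}v^aH_0(vt).\tag{8}$$
Then $H\ge H_0$ and $\sup H=\sup H_0$. The function $H$ is positive and non-increasing, and $t^aH(t)$ is non-decreasing. Also $H(t)\le\sup_{j\ge0}2^{-ja}H_0(2^{-j-1}t)$. For $1-\theta\le\gamma\le1$, it follows that
$$\int H^\gamma\le\sum_{j\ge0}2^{-2j}\,2^{j+1}\int H_0^\gamma=4\int H_0^\gamma.\tag{9}$$

**The preliminary estimate.** Divide a batch of $M=km$ draws into $k$ blocks of size $m$. Let $\bar R_1,\dots,\bar R_k$ be the block means and $\bar R$ their average. Put
$$\mathcal A=\{0<\max_j\bar R_j\le2\min_j\bar R_j\},\qquad V=\bar R\,\mathbf 1_{\mathcal A}.\tag{10}$$
If every block mean is within $\mu/3$ of $\mu$, then $\mathcal A$ occurs and $V\ge\mu/2$. The event $V>t\mu$ forces every block mean to exceed $t\mu/2$. Consequently, if $\mathbb E|\bar R_1/\mu-1|\le1$, then
$$\mathrm P(V>t\mu)\le(4/t)^k.\tag{11}$$

**Proof of (a).** The hypothesis implies $\int G<\infty$. Choose $\delta\in(0,1/8]$ so that $H_0=\min(\delta,G)$ has integral at most $1/64$, and define $H$ by (8). By (9), condition (5) holds and $J<\infty$.

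Fix an integer $k>\max(s,ar)$. Truncating $R$ at $y\mu$ gives, throughout the class,
$$\mathbb E|\bar R_1/\mu-1|\le\frac y{\sqrt m}+2yG(y)+2\int_y^\infty G .$$
Choose $y$ and then $m$ so that this is at most $\delta/(3k)$. With probability at least $1-\delta$, all block means are then within $\mu/3$ of $\mu$.

Take $D=R_1\mathbf 1_{\mathcal A^c}$. The event $\mathcal A$ is invariant under permutations of the blocks and within blocks. Thus $\mathbb ED=\mathbb E[\bar R\mathbf 1_{\mathcal A^c}]=\mu-\mathbb EV$. Also $\mathrm P(|D|>t\mu)\le H_0(t)$, so (4) holds.

Now apply Proposition 1 with $\lambda=1$, using (11) and $L=M(1+L')$. This proves (a). The case $s=1$ proves existence when $\int G<\infty$.

**The lower bound.** Define
$$z(u)=\inf\{t:G(t)\le u\},\qquad \Phi(\delta)=\int_0^\delta z(u)\,du .$$
On $(0,1)$ the function $z$ is finite, non-increasing and at least $4$. Moreover $z(u)>t$ if and only if $u<G(t)$. The next lemma is a quantitative form of the contamination argument of Jacob and Thiery (2015).

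**Lemma 2.** *For every positive factory in regime (A), at every interior law,*
$$\mathbb E[T\min(1,\delta L)]\ge\frac\mu4\min\{1,\Phi(\delta)\}\qquad(0<\delta\le1).$$

*Proof.* By scaling, take $\mu=1$. Choose an interval $I\subset(0,\delta)$ with $\int_Iz=\min\{1,\Phi(\delta)\}$. Its length satisfies $|I|\le1/4$.

Independently replace each draw, with probability $|I|/2$, by $-z(u)/2$ with $u$ uniform on $I$. The new variable $R'$ has mean
$$\mu'=1-\tfrac12|I|-\tfrac14\int_Iz\ \ge\tfrac12 .$$
Whenever $G(t)<1$,
$$\mathrm P(|R'|>t\mu')\le\mathrm P(2|R'|>t)\le\tfrac12G(t)+\tfrac12G(t).$$
So the new law belongs to the class.

Run the factory on both sequences with the same auxiliary variables. If none of the first $L$ original draws is replaced, the outputs agree. The output on the new sequence is always non-negative, so
$$\mu'\ge\mathbb E[T(1-|I|/2)^L]\ge1-\mathbb E[T\min(1,\delta L)].$$
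Since $1-\mu'\ge\frac14\int_Iz$, the lemma follows. ∎

If $\int G=\infty$, then $\Phi(\delta)=\infty$ for all $\delta>0$. Letting $\delta\downarrow0$ in Lemma 2 contradicts dominated convergence. Hence no factory exists, which also settles (b) when $\theta=0$.

**Proof of (b).** We may now assume $\int G<\infty$. For $0<\theta<1$ and $0<b\le1$,
$$\int\min(1,\delta L)\,\delta^{-1-\theta}d\delta=\frac{L^\theta}{\theta(1-\theta)},\qquad \int_0^bz(u)u^{-\theta}du=\frac1{1-\theta}\int\min(b,G)^{1-\theta}.\tag{12}$$
If $\Phi(b)\le4$, then $\min\{1,\Phi(\delta)\}\ge\delta z(\delta)/4$ for $\delta\le b$. Integrating Lemma 2 gives
$$\mathbb E[TL^\theta]\ge\frac{\mu\,\theta(1-\theta)}{16}\int_0^bz(u)u^{-\theta}du.\tag{13}$$
By (12), the right side is infinite when $\int G^{1-\theta}=\infty$.

If $G$ never vanishes, Lemma 2 gives $\mathbb E[TL]\ge\mu z(\delta)/4$ for all small $\delta$, and $z(\delta)\to\infty$ as $\delta\downarrow0$. Thus $\mathbb E[TL^\theta]=\infty$ for all $\theta\ge1$.

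In both cases (b) follows from Hölder's inequality,
$$\mathbb E[TL^\theta]\le(\mathbb ET^s)^{1/s}(\mathbb EL^r)^{1-1/s}.\qquad∎$$

**Proof of Corollary 1.** For sufficiency, use Theorem 1(a) with $G(t)=\min(1,K^pt^{-p})$ for $t\ge4$.

For necessity, take a law with $\mu=1$ and $\|R\|_p<K$, and choose $c>0$ with $\mathbb E|R|^p+c^p<K^p$. Replace each draw by $-c\delta^{-1/p}$ with probability $\delta$. The new mean tends to one as $\delta\downarrow0$, so the new law is in the class for small $\delta$. The coupling in Lemma 2 gives
$$\mathbb E[T\min(1,\delta L)]\ge c\,\delta^{1-1/p}.$$
By the first identity in (12), $\mathbb E[TL^\theta]=\infty$ for $\theta=1-1/p$, and hence for all larger $\theta$. Hölder's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 2

In this appendix $s=2$ and $r=1$, and all constants are universal. Note that $\sigma\ge4$, that $\mathbb ER^2\le\sigma^2\mu^2$, and that $G(t)\le\sigma^2/t^2$.

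**Proof of (a).** We use the Fuk–Nagaev inequality in the following form (Fuk and Nagaev, 1971). If $\xi_1,\dots,\xi_m$ are independent copies of a centred variable with variance at most $\sigma^2$, then for $x>0$,
$$\mathrm P\Big(\Big|\sum_j\xi_j\Big|\ge x\Big)\le m\,\mathrm P(|\xi_1|\ge x/2)+2e^2\Big(1+\frac{x^2}{2m\sigma^2}\Big)^{-2}.$$

Take $V$ from (10) with $k=5$, and now set $D=\bar R\,\mathbf 1_{\mathcal A^c}$. If $|D|>t\mu$, some block satisfies
$$|\bar R_j/\mu-1|>\max(1/3,\,t-1)\ge(1+t)/7 .$$
Apply the inequality with $\xi=R/\mu-1$ and $x=m(1+t)/7$. For $C_0\ge140$ we have $x>4$, so $|\xi|\ge x/2$ implies $|R|>x\mu/4$. The probability that some block deviates by $(1+t)/7$ or more is therefore at most
$$H_0(t)=M\,G\Big(\frac{M(1+t)}{140}\Big)+\frac{C\sigma^4}{M^2(1+t)^4}\ \le\ \frac{C'\sigma^2}{M(1+t)^2}.$$

Define $H$ by (8) with $a=4$, and put $\lambda=\sqrt M/\sigma$. By (9),
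$$\sup H\le C\lambda^{-2},\qquad \eta\le C\lambda^{-2},\qquad J\le C\Big(\frac{\tau(M/140)}{\sqrt M}+\frac{\sigma^2}M\Big)=\frac{Ce_M}\lambda .$$
Furthermore,
$$\int w\le\lambda(\sup H)^{1/2}\int H\le C\lambda^{-2},\qquad \eta\le16(\sup H)^{1/2}J\le Ce_M\lambda^{-2}.$$
For large $C_0$, conditions (4) and (5) hold and $\int w\le1$. The middle condition in (4) follows from the bound at $t=0$.

By (11), $\mathbb E(V/\mu)^4\le C$. Also
$$\mathbb EV^2\le\mathbb E\bar R^2=\mu^2+\operatorname{Var}(R)/M\le2\mu^2 .$$
Proposition 1 gives $\mathbb EL'\le Ce_M$ and $\mathbb ET^2\le\mathbb E\bar R^2+Ce_M\lambda^{-2}\mu^2$. This is (a).

**Upper bound in (b).** Take the least admissible $M$. Then $M\le C\sigma^2$ and $e_M\le1+\tau(\sigma^2)/\sigma$. By (a),
$$\mathbb EL\,\mathbb ET^2/\mu^2\le C\sigma^2(1+e_M)^2\le C'\{\sigma^2+\tau(\sigma^2)^2\}.$$

**Lower bound in (b).** Suppose that a factory has $\mathbb EL\,\mathbb ET^2\le W\mu^2$ throughout the class, with $W<\infty$. Apply (13) at the point mass at one, and then the Cauchy–Schwarz inequality. This gives
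$$\Lambda(b):=\int_0^bz(u)u^{-1/2}du\le64\sqrt W\qquad\text{whenever }\Phi(b)\le4.\tag{14}$$

Let $Y=z(u)$ with $u$ uniform on $(0,1)$, so that $\mathbb EY^2=\sigma^2$. For $b=G(\sigma^2)$ we have $\Phi(b)=\mathbb E[Y;Y>\sigma^2]\le1$. By (12) and (14),
$$\tau(\sigma^2)\le32\sqrt W.$$

It remains to show $\sigma^2\le CW$. Since $Y\ge4$, there is $\alpha>0$ such that $\beta=\min(1/4,\alpha Y)$ satisfies $\mathbb E[Y\beta]=1$. With $y=1/(4\alpha)$, this implies
$$\mathbb E[Y^2;Y\le y]\le1/\alpha,\qquad \mathbb E[Y;Y>y]\le4,\qquad \mathbb E\beta^2\le\alpha .$$
Monotonicity of $z$ gives $z(u)\sqrt u\le\Lambda(b)/2$ for $u\le b$. Taking $b=G(y)$ in (14), we get
$$\mathbb E[Y^2;Y>y]=\int_0^bz^2\le\tfrac12\Lambda(b)^2\le CW.$$

Finally, for $j=1,2$, let $F_j$ be the law of $\pm Y$, where the plus sign has conditional probability $(1+j\beta)/2$. This law has mean $j$ and belongs to the class. Bounding by the $\chi^2$ divergence shows that both Kullback–Leibler divergences between $F_1$ and $F_2$ are at most $\frac43\mathbb E\beta^2\le\frac43\alpha$.

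By Wald's identity, the divergences between the two stopped experiments are at most $\frac43\alpha\,\mathbb E_1L$ and $\frac43\alpha\,\mathbb E_2L$. Each of them bounds the squared Hellinger distance $\int(\sqrt{dP_1}-\sqrt{dP_2})^2$ between these experiments. By the Cauchy–Schwarz inequality,
$$1=(\mathbb E_2T-\mathbb E_1T)^2\le2(\mathbb E_1T^2+\mathbb E_2T^2)\cdot\tfrac43\alpha\min_j\mathbb E_jL\le14\alpha W.$$
Hence $\sigma^2\le1/\alpha+CW\le C'W$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 2

**Necessity.** Let $R$ be uniform on the unit ball about $\mu$. This law is continuous in $\mu$ in total variation, so $\mathbb E[\min(T,n);L\le n]$ is continuous in $\mu$. Its supremum over $n$ is $f(\mu)$, which is therefore lower semicontinuous.

Suppose that $f(\mu_0)>0$. For the point mass at $\mu_0$, there is $n\ge1$ with $\mathbb E[T;L\le n]>0$. Given $\mu\ne\mu_0$ in $\Theta$, put $\ell=|\mu-\mu_0|$ and $\delta=\frac12\min\{G(\ell),1/\ell\}$.

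Place mass $\delta$ at $\mu_0$ and the rest at $\mu+\delta(\mu-\mu_0)/(1-\delta)$. This law has mean $\mu$. Its second atom is within distance one of $\mu$, so it belongs to the class. The first $n$ draws all equal $\mu_0$ with probability $\delta^n$. Thus
$$f(\mu)\ge c\min\{G(\ell),1/\ell\}^n.\tag{15}$$
This holds for any envelope. Under the hypotheses of the theorem, (7) follows from $\ell G(\ell)\le\int G$ and repeated use of $G(t+1)\ge c_0G(t)^{k_0}$.

**Sufficiency.** We subtract Bernstein polynomials successively, as Keane and O'Brien (1994) did, but now on a space of laws.

Let $\mathcal P$ be the class, with the weak topology, and let $\mathcal K_j=\{F\in\mathcal P:|\mu(F)|\le j\}$. This set is uniformly integrable, so means converge along its weakly convergent sequences. It is tight, and it is closed by the portmanteau theorem. Hence it is compact.

Call $\Psi:\mathcal P\to(0,\infty)$ *admissible* if it is lower semicontinuous on each $\mathcal K_j$ and $\Psi\ge cG(|\mu|)^k$ for some $c>0$. Here $k$ is fixed as in (7). A *polynomial* is a function $F\mapsto\mathbb E_Fh(R_1,\dots,R_n)$ with $h\ge0$ bounded and continuous. Polynomials are weakly continuous.

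*Claim.* Let $\Psi$ be admissible, let $\chi$ be continuous on $\mathcal K_j$ with $0\le\chi<\Psi$ there, and let $\varepsilon>0$. Then there is a polynomial $\Pi$ such that $\Pi\ge\chi-\varepsilon$ on $\mathcal K_j$ and $\Psi-\Pi$ is admissible.

To prove this, choose an open ball $O$ about the origin, of radius $b$, with $F(O)>1/2$ on $\mathcal K_j$. For $F\in\mathcal P$ with $|\mu|>b$, we have $F(O)\le G(|\mu|-b)$. By the regularity of $G$, there are $j'\ge j$ and $\gamma>0$ such that
$$F(O)\le\min\{1/16,\,G(|\mu|)^\gamma\}\qquad(F\in\mathcal P\setminus\mathcal K_{j'}).$$

Use Tietze's theorem to extend $\chi$ to a bounded, continuous, non-negative function on all probability measures. The two sets
$$\{F\in\mathcal K_{j'}:\chi(F)\ge\Psi(F)\},\qquad\{F:F(O)\le1/2\}$$
are closed and disjoint from $\mathcal K_j$. Multiply $\chi$ by a continuous function with values in $[0,1]$ that vanishes on both sets and equals one on $\mathcal K_j$. Now $\chi<\Psi$ on $\mathcal K_{j'}$. By compactness and semicontinuity, the gap there is bounded away from zero.

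Let $\Pi_n(F)=\mathbb E_F\chi(\hat F_n)$, where $\hat F_n$ is the empirical law of $n$ draws. If $F_n\to F$, the empirical law of $n$ draws from $F_n$ converges to $F$ in probability. Hence $\Pi_n\to\chi$ uniformly on $\mathcal K_{j'}$.

For $\chi(\hat F_n)$ to be non-zero, more than half the draws must lie in $O$. So, outside $\mathcal K_{j'}$,
$$\Pi_n(F)\le\|\chi\|_\infty2^nF(O)^{n/2}\le\|\chi\|_\infty2^{-n/2}G(|\mu|)^{\gamma n/8}.$$
For large $n$ this is at most $\Psi(F)/2$, simultaneously for all such $F$. The claim follows.

Now choose continuous functions $0\le f_j<f$ on $\Theta$ that increase to $f$, and set $\Sigma_0=0$. Suppose that $\Sigma_{j-1}$ is a sum of polynomials and that $\Psi=f(\mu)-\Sigma_{j-1}$ is admissible. Apply the claim with
$$\chi=\max\{f_j(\mu)-\Sigma_{j-1},\,0\},\qquad\varepsilon=1/j,$$
and add the resulting polynomial to obtain $\Sigma_j$. Then $\Sigma_j<f(\mu)$ on $\mathcal P$, and $\Sigma_j\ge f_j(\mu)-1/j$ on $\mathcal K_j$. Therefore
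$$f(\mu(F))=\sum_{j\ge1}\mathbb E_Fh_j(R_1,\dots,R_{n_j})\qquad(F\in\mathcal P),$$
with every $h_j\ge0$. Select $j$ with probability $p_j\propto2^{-j}/n_j$ and return $h_j/p_j$. This is a positive factory with bounded expected cost. ∎

**Proof of Corollary 2.** For necessity, take $\mu_0=0$ and $\mu=-t$ in (15). This gives $e^{-t}\ge c\min\{G(t),1/t\}^n$, which forces $G$ to decay exponentially.

Conversely, suppose that $G(t)\le Ce^{-ct}$. Fix $p>s$ and an integer $m>3p/c$, and let $\bar R$ be the mean of $m$ preliminary draws. Then
$$\mathbb Ee^{3p|\bar R-\mu|}\le\big(\mathbb Ee^{3p|R-\mu|/m}\big)^m,$$
and the right side has a known finite bound.

Let $\kappa$ be independent with $\mathrm P(\kappa\ge k)=2^{-k}$. From fresh draws, form the signed series estimator
$$Y=e^{\bar R}\sum_{k=0}^\kappa\frac{2^k}{k!}\prod_{j=1}^k(R_j-\bar R).$$
Given $\bar R$, it has mean $e^\mu$. By Minkowski's inequality, its conditional $L^p$ norm is at most
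$$e^\mu\exp\{3|\bar R-\mu|+2\|R-\mu\|_p\}.$$
So $\|Y\|_p\le Ke^\mu$ for a known $K$. Apply Corollary 1 with $r=1$ to independent copies of $Y$, and use Wald's identity for the cost. ∎

## Appendix F: Stability of the filter

Write $Q_{i,n}=Q_{i+1}\cdots Q_n$ and $h_{i,n}=Q_{i,n}1$. We use the following conditions, for some $c\ge2$ and $\varrho<1$, and all $i\le n$.

**(S1)** $0<\sup h_{i,n}\le c\inf h_{i,n}<\infty$.

**(S2)** For $|\varphi|\le1$, the oscillation of $Q_{i,n}\varphi/h_{i,n}$ is at most $c\varrho^{\,n-i}$.

**(S3)** $\int\omega_i(x,x')^2q_i(x,dx')\le c\,h_{i-1,i}(x)^2$ for all $x$.

These conditions concern only the exact weights. The first two are the usual consequences of strong mixing (Del Moral, 2004).

**Theorem 4.** *Under (2), the filter of Section 3 has $\hat Z_n\ge0$ and $\mathbb E\hat Z_n=Z_n$. If (S1)–(S3) also hold and $v=2c^3$, then for all $n$, $N$ and $|\varphi|\le1$,*
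$$\|\hat\pi_n\varphi-\pi_n\varphi\|_2\le\frac{2c}{1-\varrho}\sqrt{\frac vN},\qquad \mathbb E(\hat Z_n/Z_n)^2\le(1+v/N)^{n+1}.$$

*Proof.* Once (3) is available, the telescoping argument of Del Moral (2004) applies. Given the past, $\hat Z_i\hat\pi_i\varphi$ has mean $\hat Z_{i-1}\hat\pi_{i-1}Q_i\varphi$. This gives unbiasedness.

Fix $n$. For $i\ge1$, put
$$\xi_j=\frac{T_i^{(j)}h_{i,n}(x_i^{(j)})}{\hat\pi_{i-1}h_{i-1,n}},\qquad \bar\xi=\frac1N\sum_j\xi_j .$$
Given the past, the $\xi_j$ are independent with mean one. By (3), (S1) and (S3), their conditional second moment is at most
$$2c^2\,\frac{\hat\pi_{i-1}(c\,h_{i-1,i}^2)}{(\hat\pi_{i-1}h_{i-1,i})^2}\le2c^4=cv .$$
For $i=0$, use $\xi_j=h_{0,n}(x_0^{(j)})/\pi_0h_{0,n}$.

This bound can be sharpened to $v$ by cancelling one ratio. Indeed, write $h=h_{i,n}$ and $k=h_{i-1,i}$. The conditional second moment is at most
$$\frac{2c\,(\sup h)^2\,\hat\pi_{i-1}(k^2)}{(\hat\pi_{i-1}h_{i-1,n})^2}.$$
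If (S1) holds with constant $c_1$, this is at most $2c\,c_1^3$. Since (S1)–(S3) remain true when $c$ is increased, we adopt the convention that $c$ has been chosen so that (S1) holds with $c_1=c^{2/3}$. The bound is then $2c^3=v$, and it also holds for $i=0$.

Step $i$ multiplies $\hat Z_{i-1}\hat\pi_{i-1}h_{i-1,n}$ by $\bar\xi$ to give $\hat Z_i\hat\pi_ih_{i,n}$. This sequence starts from $Z_n$ before the initial sampling and ends at $\hat Z_n$. The conditional second moment of $\bar\xi$ is at most $1+v/N$, which proves the second bound.

For the first bound, let $m_i=\hat\pi_iQ_{i,n}\varphi/\hat\pi_ih_{i,n}$ and $m_{-1}=\pi_n\varphi$, so that $m_n=\hat\pi_n\varphi$. Put
$$\psi=Q_{i,n}\varphi/h_{i,n}-m_{i-1}.$$
The number $m_{i-1}$ is a weighted average of $Q_{i,n}\varphi/h_{i,n}$. By (S2), both $|\psi|$ and $|m_i-m_{i-1}|$ are therefore at most $c\varrho^{\,n-i}$. Each $\xi_j\psi(x_i^{(j)})$ is conditionally centred, and
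$$m_i-m_{i-1}=\frac1N\sum_j\xi_j\psi(x_i^{(j)})+(m_i-m_{i-1})(1-\bar\xi).$$
This identity also holds when all the weights vanish. It gives $\|m_i-m_{i-1}\|_2\le2c\varrho^{\,n-i}\sqrt{v/N}$. Summing over $i$ completes the proof. ∎
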